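# When Has Everybody Heard My Secret?

Claude

*Autonomous unpublished manuscript*

### An Exponential Gap Between Types of Communication in Epistemic Gossip

**Abstract.** Apt, Grossi and van der Hoek distinguish 18 types of calls in epistemic gossip and order them by inclusion of their indistinguishability relations. We measure how far apart these types are. For each type we study the least number of calls in which one of $n\ge 4$ agents must take part in order to know that everybody has heard her secret, assuming that all calls are possible and no protocol is commonly known. If calls are public, one call suffices. Otherwise the number is exactly $n-1$ when agents inspect received secrets after merging them with their own, and $\Theta(\log n)$ when they inspect them before merging. This holds for one-way and two-way calls, whether or not outsiders notice that a call takes place.

## 1 Introduction

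Each of $n$ agents starts with a secret, and secrets spread through calls between two agents. For $n\ge4$ it takes $2n-4$ two-way calls to make everybody familiar with all of them [5,12]. In *epistemic* gossip [1,4] the agents decide on their calls using what they know. A basic example is the protocol Hear My Secret [1], in which an agent may go on calling until she knows that her secret has reached everybody.

**Background.** What an agent knows depends on how calls work. Apt, Grossi and van der Hoek [2] describe a call by three parameters, *privacy*, *direction* and *observance*, and determine all inclusions between the 18 resulting indistinguishability relations. Observance says whether an agent inspects her partner's secrets after ($\alpha$) or before ($\beta$) merging them with her own. They show that knowledge expressed by positive formulas transfers from $\alpha$ to $\beta$, and they separate the two by sequences of at most four calls. These results leave open how large the difference can be.

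Decidability results for one call type were obtained in [3]. In [9] the variants were axiomatised, shown decidable and compared through their validities. The effect of assumptions about calls on the bound $2n-4$ was studied in [8]. Closest to our work are [6,7], where agents infer from the secrets they see that calls between others took place. In particular, van Ditmarsch and Gattinger [6] prove, for two-way calls unnoticed by outsiders, that $2n-3$ calls are optimal for somebody, and $n-2+\binom n2$ for everybody, to know that all agents have all secrets. We know of no earlier asymptotic separation of the two observance levels.

**Contributions.** An agent can make sure that her secret is known by telling it to the other $n-1$ agents herself. Theorem 1 determines, for all 18 call types, how much of this work inference can save her. Unless calls are public, under $\alpha$ it saves nothing. Under $\beta$, logarithmically many calls of her own are necessary and, in a suitable call sequence, sufficient. She need not trust the others to follow that sequence: every sequence consistent with her observations spreads her secret.

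So the transfer of knowledge in [2, Section 6.1] has no approximate converse. For a single negation-free formula with one knowledge operator, passing from $\beta$ to $\alpha$ costs exponentially more calls of the agent concerned, even if the call sequence may be chosen afresh. We also obtain a polynomial gap in the total number of calls (Proposition 2).

We borrow three ideas. Reading a call sequence backwards is a standard device in gossip theory. The splicing in Lemma 3 adapts the pruning of trajectories in immediate observation Petri nets [11]. Lemma 5 uses cover-free families [10].

**Paper outline.** Section 2 recalls the setting and Section 3 introduces the main tool. Section 4 states and proves the classification, Section 5 gives two applications, and Section 6 concludes.

## 2 Calls and Knowledge

There are $n\ge4$ agents. Initially each agent $x$ is familiar only with her own secret $X$. When $x$ ***sends*** to $y$, agent $y$ becomes familiar with all secrets of $x$. A call has one of three ***directions***. In a push $x\triangleright y$ agent $x$ sends to $y$, in a pull $x\triangleleft y$ agent $y$ sends to $x$, and in a push-pull call $xy$ (direction $\Diamond$) both send. A ***call type*** $\tau$ consists of a privacy degree ○, ◐ or ●, a direction, and an observance level $\alpha$ or $\beta$. All calls in a sequence have the same type.

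Fix an agent $a$ and a finite call sequence. Number the calls involving $a$ by $1,\dots,k$, and let $p_i$ be her ***partner*** in call $i$. This call is a ***look*** if $p_i$ sends to $a$. Calls not involving $a$ are ***hidden***. The calls of $a$ cut the hidden calls into ***phases*** $0,\dots,k$.

The ***view*** of $a$ records the list of her calls and, for each look $i$,

- under $\alpha$, her own set of secrets after the call;
- under $\beta$, the set of secrets of $p_i$ before the call.

For privacy ● this is all. For ◐ the view also records the length of each phase, and for ○ it records the whole sequence. We write $\mathbf c\sim^\tau_a\mathbf d$ if $a$ has the same view in both sequences. This is the relation defined inductively in [2, Section 4].

The formula $F_bA$ is true after $\mathbf c$ if $b$ is then familiar with $A$. The formula $K_a\phi$ is true after $\mathbf c$ if $\phi$ is true after every $\mathbf d\sim^\tau_a\mathbf c$.

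**Definition 1.** Let $\mathit{Heard}_a=\bigwedge_bF_bA$. The ***cost*** $\kappa^\tau(n)$ is the least $k$ such that $K_a\mathit{Heard}_a$ is true after some sequence of type $\tau$ in which $a$ takes part in $k$ calls.

Replacing $x\triangleleft y$ by $y\triangleright x$ preserves effects and indistinguishability, so we need not treat pulls separately. Logarithms are to base 2.

## 3 Reading Call Sequences Backwards

Instead of the secrets an agent has received, we track the looks she will reach.

**Definition 2.** The ***value*** $V(x)$ of an agent $x$ at a given moment is a set of looks, defined backwards. At the end all values are empty. Let $V^-$ and $V^+$ denote the values before and after a call. If $x$ sends to $y$ in this call, then
$$V^-(x)=V^+(x)\cup V^+(y),\tag{1}$$
with $i$ added if $y=a$ and the call is look $i$. All other values are unchanged. The initial value of $x$ is her ***signature*** $\sigma(x)$.

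Values only shrink as time passes. They are preserved by any reordering of the calls that keeps each agent's calls in order. Any assignment of sets that obeys the recursion and ends with empty sets is the assignment of values.

**Note 1.** Suppose the privacy is not ○, and two sequences have the same list of calls of $a$ and, for ◐, the same phase lengths. Under $\beta$ they are indistinguishable for $a$ iff every agent has the same signature in both. Under $\alpha$ they are indistinguishable iff every $x\ne a$ has the same $\min\sigma(x)$ in both, where $\min\emptyset=\infty$.

*Proof.* By backward induction, $i\in V(x)$ iff look $i$ is still to come and a possibly empty chain of later calls leads from $x$ to $p_i$ before it. So $p_i$ is familiar with $X$ just before look $i$ iff $i\in\sigma(x)$. In particular $a$ first receives $X$ in look $\min\sigma(x)$. □

## 4 Classification of the Call Types by Cost

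**Theorem 1.** *Let $n\ge4$. For every direction, the cost $\kappa^\tau(n)$ is as follows.*

| privacy | observance $\alpha$ | observance $\beta$ |
|:---:|:---:|:---:|
| ○ | $1$ | $1$ |
| ◐ or ● | $n-1$ | $\Theta(\log n)$ |

*For push-pull calls with observance $\beta$ and privacy ◐ or ●, more precisely,*
$$\log n-3\le\kappa^\tau(n)\le2\log n+5.$$

The first row is immediate: $a$ sends to one agent, who sends to all others. The bound $\kappa^\tau(n)\le n-1$ always holds. Sequences indistinguishable under ◐ are indistinguishable under ●. It therefore suffices to prove the lower bounds for ◐ (Lemmas 1–3) and the upper bounds for ● (Lemmas 4 and 5).

### 4.1 The lower bound for $\alpha$

The difficulty is that $a$ knows the number of hidden calls in each phase.

**Lemma 1.** *For privacy ◐ and observance $\alpha$ we have $\kappa^\tau(n)\ge n-1$.*

*Proof.* Let $a$ take part in $k\le n-2$ calls of $\mathbf c$. We construct an indistinguishable sequence after which some agent is not familiar with $A$.

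The *rank* of $x\ne a$ is $\min V(x)$. Ranks never decrease with time. Just before look $i$ the rank of $p_i$ is $i$, and in hidden calls ranks obey (1) with minimum in place of union. Pushes from $a$ have no influence on ranks, and we disregard them when speaking of an agent's calls.

A *draft* is a sequence obtained from $\mathbf c$ by replacing each hidden call by a hidden call or a blank, in such a way that the initial ranks stay the same. Consider a draft with as few hidden calls as possible. Each of them changes a rank. So one participant, the *giver*, has some finite rank $i$ before the call and a greater rank after it, while the other, the *taker*, has rank $i$ both before and after. In a push the giver is the sender. We call $i$ the rank of the call and give blanks the rank $\infty$. Minimality also yields:

(†) If a giver has not been a taker while having her present rank, then it is her initial rank.

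Otherwise she acquired this rank in a look or as a giver. Replacing her present call by a blank would then change only her own rank, and only between these two calls.

Among the drafts with fewest hidden calls, call *optimal* those in which the sequence of ranks of the hidden calls and blanks is lexicographically least. An agent other than $a$ becomes *touched* when she takes part in a look, or in a hidden call with a touched agent. A hidden call is *quiet* if both participants are untouched.

*Claim 1. In an optimal draft no quiet call is preceded by a blank or by a hidden call of greater rank.*

Let $f$ be the first quiet call violating this, and let $j$ be its rank. Let $e_1,\dots,e_m$ be the earlier blanks and hidden calls of rank greater than $j$. Move $f$ to the position of $e_1$, each $e_l$ with $l<m$ to that of $e_{l+1}$, and $e_m$ to that of $f$.

The earlier calls of the participants of $f$ are quiet and have rank at most $j$. By the choice of $f$ they precede $e_1$. Each $e_l$ passes only looks numbered below $j$ and hidden calls of rank at most $j$. Its participants are not involved in these, since ranks do not decrease. So every agent's calls stay in order and ranks are preserved. The new draft is lexicographically smaller, a contradiction.

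*Claim 2. In some optimal draft every taker is eventually touched, and the number of touched agents is at most the number of looks.*

We treat the looks $i$ in increasing order. Let $x_1,\dots,x_m=p_i$ be the agents who have rank $i$ at some moment, in the order in which they lose it. Each $x_l$ with $l<m$ is the giver in one call of rank $i$. We may *redirect* this call, replacing its taker by another agent who has rank $i$ at that moment. This changes no rank and so preserves optimality. It also does not affect who is touched in looks and calls of smaller rank.

Let $x_q$ be the last agent in the list who already has rank $i$ just before $x_1$ loses it. Every $x_l$ with $l>q$ acquires rank $i$ after the call of $x_1$, in a look or in a call of smaller rank. By Claim 1 she is touched from then on.

Redirect the calls of $x_1,\dots,x_{q-1}$ to $x_q$. By (†) these agents have initial rank $i$, so these are their first calls. If $q>1$ and $x_q$ is already touched on acquiring rank $i$, redirect the calls of $x_1,\dots,x_{q-2}$ once more, to $x_{q-1}$.

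Now look $i$ and the calls of rank $i$ make at most one new agent touched: $x_{q-1}$ in the case just considered, and otherwise $x_q$. All takers in these calls are touched once they have lost rank $i$. This proves Claim 2.

Fix such a draft. Since $k\le n-2$, some $b\ne a$ is neither touched nor the target of a push from $a$. She is never a taker, so by (†) she has at most one call, and it is quiet. Thus $b$ does not learn $A$. It remains to fill the blanks, preserving this fact and the initial ranks.

For pushes, fill each blank with $x\triangleright y$, where $x,y\notin\{a,b\}$ and the rank of $x$ is at most that of $y$. This changes no rank.

For push-pull calls, suppose first that a phase contains a hidden call. Delete its blanks and repeat that call immediately the same number of times. The repetitions have no effect.

Now let phase $i$ be nonempty and consist of blanks. By Claim 1 agent $b$ has no later call, so her rank is $\infty$. Fill the phase with copies of one call, chosen as follows.

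- If $i=0$, use the first call of $\mathbf c$. Its participants have equal initial ranks and are not familiar with $A$.
- If $i\ge1$ and two agents outside $\{a,b\}$ have equal ranks, use a call between them.
- Otherwise these $n-2$ agents have distinct ranks in $\{i+1,\dots,k,\infty\}$. Then $i=1$ and one of them, $y$, has rank $\infty$. If $y\ne p_1$, use $by$; neither agent is familiar with $A$. If $y=p_1$, use $yx$ with $x\notin\{a,b,y\}$. This changes only the rank of $p_1$, and only within phase 1.

By Note 1 the resulting sequence is indistinguishable from $\mathbf c$. □

### 4.2 The lower bounds for $\beta$

Suppose $K_a\mathit{Heard}_a$ holds after $\mathbf c$, in which $a$ takes part in $k$ calls. Clearly $k\ge1$. Call $a$ and her partners *named*, and the other agents *anonymous*.

**Lemma 2.** *For privacy ◐, push-pull calls and observance $\beta$ we have $\kappa^\tau(n)\ge\log n-3$.*

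*Proof.* Before a hidden call both participants have the same value $U$, the *value of the call*. After it they have values $S,S'$ with $S\cup S'=U$. Fix a linear order on sets in which supersets come first, and sort each phase stably by the values of its calls. Each agent's calls stay in order, so the view is preserved.

The calls of one phase with the same value $U$ now form a *block*, during which nobody acquires the value $U$. In phase $i$ all values are subsets of $\{i+1,\dots,k\}$, so there are fewer than $2^{k+1}$ blocks.

We rebuild the sequence from left to right, starting from the same signatures. Named agents will have the same values as before, and anonymous agents the same values up to a permutation. Calls of $a$ are copied. A hidden call with value $U$ and resulting values $S,S'$ is treated as follows.

1. Suppose no named participant changes her value, and at least three anonymous agents have value $U$. Two of these are both familiar or both unfamiliar with $A$. Let them make the call, and give them the values $S,S'$.
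2. Otherwise copy the call, using anonymous agents of value $U$ for its anonymous participants.

Both steps maintain the correspondence of values. Hence all values end empty, and by Note 1 the new sequence is indistinguishable from $\mathbf c$. So everybody learns $A$ in it.

An anonymous agent can learn $A$ only in a call of the second kind. A partner changes her value in at most $k^2$ of these, and each of those informs at most one anonymous agent. The remaining calls of the second kind involve at most two anonymous agents per block. Therefore
$$n\le1+k+k^2+2^{k+2}\le2^{k+3}.\qquad\square$$

**Lemma 3.** *For privacy ◐, pushes and observance $\beta$ we have $\kappa^\tau(n)\ge\frac15\log n$.*

*Proof.* Since $1+k+k\cdot16^k\le32^k$, it suffices to refute $n>1+k+k\cdot16^k$. Assume this inequality, and delete the hidden pushes that change no value.

The *history* of an anonymous agent consists of her successive values $S_0\supsetneq\dots\supsetneq S_m=\emptyset$, where $m\le k$, and the pushes producing them, with their positions. Its *profile* consists of $S_0$ and the list of the phases of these pushes. The phases lie in $\{0,\dots,k-1\}$, so there are at most $2^k\binom{2k}{k}\le8^k$ profiles. Hence the set $B$ of agents with some one profile has more than $k2^k$ members.

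Consider a pair $(j,S)$ with $j<m$ such that $S_j=S$ for some members of $B$. Among these, take the one who acquires this value first and the one who loses it last. Join the first $j$ pushes of the former to the last $m-j$ pushes of the latter. The resulting history has the same profile, and it has the value $S$ whenever any member of $B$ has $S$ as her value $S_j$.

There are at most $k2^k$ such pairs. Assign the new histories to distinct members of $B$, the *keepers* of the pairs. All other agents retain their histories, among them some $b\in B$.

Perform all pushes in the order of their positions, breaking ties arbitrarily. If the original receiver of a push was a member of $B$ with current value $S_j=S$, direct it to the keeper of $(j,S)$. The keeper acquires $S$ strictly before that position and loses it strictly after. So she is not the sender, and (1) holds.

Signatures and phase lengths are unchanged by this operation, and $b$ receives nothing. Finally, restore the original phase lengths by pushes between two agents outside $\{a,b\}$ with equal values. These exist since $n-2>2^k$. The result is indistinguishable from $\mathbf c$, but $b$ does not learn $A$, a contradiction. □

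### 4.3 A construction for push-pull calls

Both constructions use trees of binary strings. We write $x\preceq y$ if $x$ is a prefix of $y$, and call $x,y$ *comparable* if $x\preceq y$ or $y\preceq x$. The *label* of a nonempty string consists of its length and its last letter. The empty string $\epsilon$ has a label of its own.

**Lemma 4.** *For privacy ●, push-pull calls and observance $\beta$ we have $\kappa^\tau(n)\le2\log n+5$.*

*Proof.* It suffices to make the signatures of the agents other than $a$ nonempty and pairwise distinct. Indeed, take any sequence with such signatures. Suppose it has a call in which neither participant is familiar with $A$, and take the first one. It is the first call of both participants, so by (1) they have the same signature, which is impossible. Hence every call leaves both participants familiar with $A$. Every agent with a nonempty signature takes part in a call, so $\mathit{Heard}_a$ holds.

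For $n<8$ the bound follows from $\kappa^\tau(n)\le n-1$. Otherwise let $m\ge3$ be the largest odd number with $m+2h+3\le n$, where $h=\lfloor\log m\rfloor$. Let $Y$ consist of the first $m$ binary strings, ordered by length and then lexicographically. Each node of $Y$ has zero or two children.

The agents are $a$, an agent $r$, the nodes of $Y$, one *collector* for each of the $2h+1$ labels, and at most three leftover agents. The calls are as follows.

1. Agent $a$ calls $r$.
2. In order of increasing length, each node calls her *host*. The host of $\epsilon$ is $r$, the host of $y0$ is the host of $y$, and the host of $y1$ is $y$. After the call of $y$, both participants are familiar with exactly $A$, $R$ and the secrets of the prefixes of $y$.
3. Let $\ell(y)$ be the leftmost leaf extending $y$. For each inner node $y$, in order of decreasing length, $\ell(y0)$ calls $\ell(y1)$.
4. Let the *reporter* of $y$ be $\ell(y1)$ if $y$ is inner, and the host of $y$ if $y$ is a leaf. Each collector calls the reporters of all nodes with her label.
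5. Each collector calls $a$, and $a$ calls the leftover agents.

Distinct nodes have distinct reporters. By induction from the leaves, after step 3 the reporter of $y$ is familiar with exactly $A$, $R$ and the secrets of the nodes comparable with $y$. So the signature of a node corresponds to the set of labels of the nodes comparable with it.

These sets have at least two elements and are pairwise distinct. Two incomparable nodes are separated by the labels at which they diverge. If $x$ is a proper prefix of $y$, they are separated by the label of the child of $x$ that is not a prefix of $y$.

The signature of a collector or leftover agent consists of her own look, and only the signature of $r$ contains look 1. So the signatures are as required, and $a$ takes part in at most $2h+5$ calls. □

**Example 1.** For $n=1044$ we get $m=1023$ and $h=9$. With non-public push-pull calls, 20 calls of $a$ suffice under $\beta$, whereas 1043 are needed under $\alpha$.

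### 4.4 A construction for pushes

Distinct signatures no longer suffice, since an agent can push her secret anywhere without receiving anything. Read forwards, (1) says the following about a hidden push.

> A push $u\triangleright z$ requires $V(z)\subseteq V(u)$. In it $u$ may *drop* any elements of $V(z)$ from her value.

We choose signatures that can be emptied only if $A$ travels along all edges of four trees. Each inner node must push to both children in order to shrink to her *key*. Keys unlock later nodes, and the last key unlocks the agents who report to $a$.

**Lemma 5.** *For privacy ●, pushes and observance $\beta$ we have $\kappa^\tau(n)=O(\log n)$.*

*Proof.* We may assume that $n$ is large. Looks will be named by *tags*, and an agent *holds* the tags in her value.

**Tags and keys.** Let $h=\lceil\log n\rceil$. Take four disjoint copies of the tree of strings of length at most $h$. Nodes of length less than $h$ are *inner*.

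There are subsets $E_x$ of a set of size $16h$, one for each inner string $x$, with $E_x\not\subseteq E_y\cup E_z$ whenever $x\notin\{y,z\}$. Indeed, uniformly random subsets fail with probability at most $8^h(7/8)^{16h}<1$.

Each tree has its own copy of these sets. For each label it also has three tags of its own: an *address*, a *mark* and a *path tag*. We write $\mathrm{ad}(x)$, $\mathrm{mk}(x)$, $\mathrm{pt}(x)$ for those belonging to the label of $x$. Define
$$\begin{aligned}
W_x&=E_x\cup\{\mathrm{mk}(x)\}\cup\{\mathrm{pt}(z):z\preceq x\}\quad\text{for inner }x,\\
\mathrm{Ad}_x&=\{\mathrm{ad}(z):z\text{ comparable with }x\},\\
D_x&=\mathrm{Ad}_x\cup\bigcup\{W_z:z\text{ inner},\ x\preceq z\}.
\end{aligned}$$
We call $W_x$ the *key* of $x$. The *pool* of a tree is the set $D_x$ of its root $x$. The four pools are disjoint. Keys have at least two tags and contain no addresses. Further:

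- **(P1)** If $\mathrm{Ad}_x\subseteq D_u$ or $W_x\subseteq D_u$, then $u\preceq x$.
- **(P2)** For inner $y$ we have $D_y=W_y\cup D_{y0}\cup D_{y1}$. The set $D_{y0}$ contains none of $\mathrm{mk}(y)$, $\mathrm{mk}(y1)$, $\mathrm{ad}(y1)$, and symmetrically for $D_{y1}$.
- **(P3)** No key is contained in the union of at most two other keys.

For (P1), if $x$ and $u$ are incomparable nodes of one tree, use the address or path tag at which $x$ diverges from $u$. If $x$ is a proper prefix of $u$, use the address of the other child of $x$, or $\mathrm{mk}(x)$. The other two properties are immediate.

**Agents and signatures.** List the inner nodes as $y_1,y_2,\dots$, taking the strings in preorder and, for each string, its four copies in a fixed order. Then $y_s$ and $y_t$ lie in the same tree iff $s\equiv t\pmod4$, and a proper prefix of $y_t$ has index at most $t-4$. Write $W_t$ for $W_{y_t}$, and let $W_t=\emptyset$ for $t\le0$.

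The four roots and the children of $y_1,\dots,y_N$ are agents, where $N$ is fixed below. From now on "node" means such an agent. The *lock* of the child $y_te$, where $e\in\{0,1\}$, consists of $W_{t-1}$ and $W_{t-2-e}$. Roots have no lock. The signature of a node $x$ will be the union of $D_x$ and her lock. These three parts lie in different pools.

Add *auxiliary* tags $\ast_0,\ast_1,\ast_2$ and $g'$ for each pool tag $g$. For every pool or auxiliary tag $g$ there is a *collector* $c_g$, with signature

- $W_N\cup\{g\}$ if $g\in\{\ast_1,\ast_2\}$; these two are the *gatekeepers*, and $W_N$ is their lock;
- $\{g,\ast_1,\ast_2\}$ if $g$ is another auxiliary tag;
- $\{g,g',\ast_0\}$ if $g$ is a pool tag.

There are $O(h)$ tags. Choose $N$ so that, together with $a$, all agents are used except for at most one, whose signature is empty.

**The call sequence.** In $\mathbf c$, agent $a$ first pushes to the four roots. The hidden pushes described next follow. Then each collector $c_g$ pushes to $a$, and this is look $g$. Finally $a$ pushes to the collectors and to the leftover agent. So $a$ takes part in $O(\log n)$ calls.

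For $t=1,\dots,N$, the children of $y_t$ drop their locks by pushing to the earlier nodes whose values are by now those keys. Then $y_t$ pushes to $y_t0$, shrinking to $W_t\cup D_{y_t1}$, and to $y_t1$, shrinking to $W_t$.

Next the gatekeepers push to $y_N$, the other auxiliary collectors push to the gatekeepers, and each pool collector $c_g$ pushes to $c_{g'}$ and $c_{\ast_0}$. In this way every $c_g$ shrinks to $\{g\}$. Lastly the nodes drop all their tags by pushing to collectors.

This assignment obeys Definition 2. So the signatures in $\mathbf c$ are as announced, and $\sigma(a)$ is the union of the pools.

**The gatekeepers must be unlocked.** Let $\mathbf d$ be indistinguishable from $\mathbf c$. It has the same signatures. Before the first look, the values of agents other than $a$ change only in hidden pushes.

Let $g$ be the first look. Initially some agent other than $a$ and $c_g$ holds $g$, but just before the look none does. The last of them to drop $g$ pushes to $c_g$. So some hidden push to a collector precedes all looks.

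Consider the first such push. No auxiliary tag has yet been dropped. A collector other than a gatekeeper therefore holds a pair of auxiliary tags that nobody else holds together. Nobody but $c_{\ast_i}$ holds both a pool tag and $\ast_i$, for $i=1,2$. So the receiver is a gatekeeper without pool tags. We conclude:

(∗) Some gatekeeper drops all of $W_N$ before any look and before any hidden push to a collector.

We examine $\mathbf d$ up to that moment. Pushes to the leftover agent change no value, so we consider only hidden pushes to nodes.

**Regular moments.** For $1\le t\le N+1$, call a node *finished* if it is $y_s$ with $s<t$. Call it *open* if it is unfinished and is a root or a child of a finished node. All proper prefixes of an open node are finished. A moment is *$t$-regular* if

- **(R1)** each finished node has her key as value, and each agent holds all keys $W_j$ of her lock with $j\ge t$;
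- **(R2)** each unfinished node $x$ holds $D_x$, and each open node $x$ has value exactly $D_x$.

The initial moment is 1-regular.

*Claim. For $t\le N$, a $t$-regular moment is followed by a $(t+1)$-regular one, and in between $y_t$ drops tags in pushes to both her children.*

Let $y=y_t$ and let $T$ be her tree. The *side nodes* are the nodes $v1$ of $T$ with $v0\preceq y$. Because of the preorder, the open nodes of $T$ of length at most $|y|$ are exactly $y$ and the side nodes. These have pairwise distinct labels. Call the children of the nodes $y_s$ with $s\ge t+3$ *remote*.

*Step 1.* We show that a push $u\triangleright z$, made while $V(y)$ is not contained in a key, preserves (R1) together with the following conditions:

- $y$ holds $\mathrm{mk}(y)$;
- each side node $w$ holds $\mathrm{mk}(w)$ and $\mathrm{ad}(w)$;
- every other unfinished node $x$ that is not remote holds $D_x$.

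By (P1) and (P3), the signature of an agent other than $a$ contains a key $W_j$ only if that key belongs to her lock or she is a prefix of $y_j$. There are four cases.

(a) *$z$ is remote.* She holds both keys of her lock. No other lock consists of these two keys. They lie in different pools and their indices differ by at most 2, whereas the lock of a prefix of $y_j$ has only indices at most $j-5$. So nobody else holds both, and the push is impossible.

(b) *$z$ is finished.* Her proper prefixes have other keys as values. So the key of $z$ belongs to the lock of $u$, and $u$ drops only tags of this key. Its index is below $t$, so the conditions are preserved.

(c) *$z$ is $y$ or a side node.* Then $V(z)$ lies in the pool of $T$, has at least two tags and is not contained in a key. So $u$ is an unfinished node of $T$. If $u$ is remote, the conditions are preserved, because her lock lies in other pools.

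Otherwise $u$ is open or a child of $y$. Since $\mathrm{mk}(z)\in D_u$, either $u$ is shorter than $z$ or they have the same label. It follows that $u$ is a side node $v1$ with $v0\preceq z$. By (P2) she keeps her mark and her address.

(d) *$z$ is any other node.* She holds $D_z$, so by (P1) $u$ is an unfinished proper prefix of $z$. Hence $z$ is a child of $u=y_s$ with $t\le s\le t+2$. The node $u$ is open, so $V(u)\subseteq D_u$. If $s>t$, then $z$ holds $W_{s-1}$, which lies in another pool. Therefore $u=y$ and $V(z)=D_z$. By (P2), $y$ keeps her mark.

By (∗), condition (R1) cannot hold forever. So there is a first moment at which $V(y)$ is a subset $S$ of some key $W^*$. Up to then $y$ has sent only in case (d). She has dropped $\mathrm{ad}(y0)$ and $\mathrm{ad}(y1)$, so she has dropped tags in pushes to both children. Their values are thus exactly $D_{y0}$ and $D_{y1}$.

Moreover, case (c) has not occurred. Until her last push $y$ held $\mathrm{mk}(y)$ and one of $D_{y0},D_{y1}$. Until the first occurrence of (c) each side node $w$ holds $D_w$. By (P1) and (P2), the sender in that first occurrence would be an unfinished proper prefix of the receiver, and there is none.

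Consequently every unfinished node $x\ne y$ still holds $D_x$. If $S=W_t$, the moment is $(t+1)$-regular.

*Step 2.* Suppose $S\ne W_t$. By (P1), the only key that lies within $D_y$ and contains $\mathrm{mk}(y)$ is $W_t$. Hence $S\subsetneq W^*$. We show that the following conditions hold from now on.

- **(I1)** An agent who by (R1) held a key $W\ne W^*$ holds $W\setminus W^*$. If $W^*=W_j$ with $j\ge t$, every agent with $W^*$ in her lock holds $W^*\setminus S$.
- **(I2)** Every unfinished node $x\ne y$ holds $\mathrm{Ad}_x$.

The sets in (I1) are nonempty, so this contradicts (∗). Consider a push $u\triangleright z$.

(a) *$z$ is unfinished and $z\ne y$.* By (I2) and (P1), $u$ is a proper prefix of $z$ who holds addresses, so $u$ is unfinished and $u\ne y$. Thus $z$ is a child of some $y_s$ with $s>t$.

If $u$ is open or a child of $y$, then $V(u)\subseteq D_u$, whereas $z$ holds a tag of $W_{s-1}$, from another pool. Otherwise $u$ is a child of some $y_{s'}$ with $t<s'\le s-4$, and $z$ is remote. One key of the lock of $z$ lies outside the pool of $T$, so she holds all of it. The signature of $u$ does not contain this key, as the lock of $u$ has smaller indices. In both cases the push is impossible.

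(b) *$z$ is finished, with key $W\ne W^*$.* Only tags of $W$ are dropped, so (I2) is preserved. Suppose (I1) required $u$ to hold part of a key $W'$ from the pool of $W$. All tags of $u$ in this pool lie in $W'$, so $W\subseteq W^*\cup W'$, and $W'=W$ by (P3). But $W$ has index below $t$, so (I1) mentions it only for $z$. Hence (I1) is preserved.

(c) *$z=y$, or $z$ is finished with key $W^*$.* Only tags of $W^*$ are dropped. If $W^*=W_j$ with $j\ge t$, then $z=y$ and only tags of $S$ are dropped. Both conditions are preserved.

This proves the Claim.

**Everybody hears $A$.** In $\mathbf d$ the signature of $a$ is the union of the values that the roots have when $a$ pushes to them. It is also the union of the four disjoint pools. So no root drops a tag before receiving $A$.

By the Claim and induction on $t$, each $y_t$ with $t\le N$ is familiar with $A$ when she makes her two pushes, and so passes it to both children. Hence all nodes learn $A$. The remaining agents receive it from $a$ directly. □

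This completes the proof of Theorem 1.

## 5 Applications of the Classification

In this section calls are push-pull and the privacy is ◐ or ●.

### 5.1 Hear My Secret

This protocol allows the call $xy$ whenever its guard $\neg K_xF_yX$ is true. So $a$ has no true guard precisely when $K_a\mathit{Heard}_a$ holds.

**Proposition 1.** *Let $n\ge8$.*

1. *Under $\alpha$, every maximal computation of Hear My Secret has exactly $\binom n2$ calls, and each agent has a true guard until she has met all others.*
2. *Under $\beta$, some computation reaches a moment at which $a$ has taken part in at most $2\log n+5$ calls and has no true guard.*

*Proof.* After a call between $x$ and $y$, both guards for this pair stay false. So each pair meets at most once, and the first claim follows from Theorem 1.

In every call constructed in Lemma 4, the callee is not yet familiar with the caller's secret. In step 3 this is because $\ell(y0)$ is not comparable with $y1$, and in the other steps it is immediate. Since knowledge is truthful, all these calls are allowed. □

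The second claim survives when the protocol is commonly known in the sense of [2, Section 6.2]. There the model is restricted to the largest set of sequences that comply with the protocol when guards are evaluated within that set. The prefixes of our sequence form such a set, by the argument just given, so they belong to the largest one. Restricting the model preserves $K_a\mathit{Heard}_a$.

### 5.2 The total number of calls

Several agents can share the construction of Lemma 4. This yields a gap in the length of the whole sequence.

**Proposition 2.** *Let $G$ be a set of $\lfloor\sqrt{n/\log n}\rfloor$ agents. The shortest sequence after which $\bigwedge_{a\in G}K_a\mathit{Heard}_a$ holds has length $O(n)$ under $\beta$ and $\Omega(n^{3/2}/\sqrt{\log n})$ under $\alpha$.*

*Proof.* Under $\alpha$, Theorem 1 gives at least $|G|(n-1)/2$ calls.

Under $\beta$, let $n$ be large. Take $r$ and a tree $Y$ as in Lemma 4, now with a separate set of collectors for each member of $G$. Choosing $Y$ as large as possible leaves $O(|G|\log n)$ agents outside it.

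First each member of $G$ calls all other agents outside $Y$. Then steps 2–4 of Lemma 4 are carried out with one set of collectors. Each of these calls the other collectors with her label. Finally each member of $G$ calls her own collectors. This takes $O(|G|^2\log n+n)=O(n)$ calls.

Fix $a\in G$ and a sequence that $a$ cannot distinguish from this one. The nodes again have distinct nonempty signatures. Every other agent outside $Y$ showed no node's secret when first meeting $a$, so she learned $A$ before meeting any node.

Suppose some call involves a node and no agent familiar with $A$. The first such call is then between two nodes and is the first call of both. Their signatures would be equal, a contradiction. As every node takes part in a call, everybody learns $A$. □

## 6 Conclusions

Measured by the cost of knowing that one's secret has been heard, the 18 call types of [2] fall into three classes of six: constant, logarithmic and linear. Among non-public calls only observance affects the class. In particular, noticing every call made by others does not save an agent a single call under $\alpha$, while $\beta$ gives an exponential saving even for unnoticed one-way calls.

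We leave three questions open. The first is the leading constant for push-pull calls under $\beta$, where our bounds differ by a factor of two. The second is whether Proposition 2 extends to the whole group: can all $n$ agents come to know that their secrets have been heard after $o(n^2)$ non-public push-pull calls under $\beta$? The third concerns commonly known protocols, which our lower bounds do not cover. For privacy ◐ such knowledge lets an agent reason from the mere number of hidden calls [2,7], and it would be interesting to know for which protocols the exponential gap remains.
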